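\documentclass[aps,pre,twocolumn,amsmath,amssymb,floatfix]{revtex4-1}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{Correlation transfer in noisy oscillators as their inputs become identical}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two uncoupled neurons whose noisy inputs have correlation $c$ produce spike counts with some correlation $c_{out}$. For weakly driven phase oscillators observed over long windows, known formulas give $1-c_{out}\propto\sqrt{1-c}$ as $c\to1$, for type I and type II cells alike. We determine the corresponding law at arbitrary noise amplitude and without phase reduction. Our models are smooth, consist of phases and bounded gating variables, and satisfy a H\"ormander condition and two controllability conditions. If the Lyapunov exponent is negative, then over long windows $1-c_{out}\sim K(1-c)^{\gamma/2}$, where $K>0$ and $\gamma$ is the positive zero of the moment Lyapunov function. If the Lyapunov exponent vanishes, $1-c_{out}$ is of order $1/|\log(1-c)|$, and if it is positive, $c_{out}$ stays away from one. Within this class, $\gamma=1$ in one dimension and $\gamma<1$ in every higher dimension, where the same three laws also hold for each finite window. We verify the conditions for the standard family of type I and type II phase resetting curves, with and without an adaptation variable. In these neurons, any nonzero amount of adaptation destroys the square-root law.
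\end{abstract}

\maketitle

Shared input is the simplest source of correlated firing, and the fraction of an input correlation that survives spike generation affects both the accuracy of a population code and the passage of activity between layers \cite{rocha}. The same quantity measures the reliability of a single cell \cite{mainen}, since two trials with a repeated stimulus and fresh background noise are two copies of one system with correlated inputs. When the background noise is weak, the input correlation $c$ is close to one.

Much of what is known about the role of intrinsic dynamics comes from reducing the cell to one phase variable and its phase resetting curve (PRC). Type II oscillators, whose PRC changes sign, synchronize more tightly than type I oscillators, whose PRC does not \cite{marella}. Barreiro, Shea-Brown and Thilo found by linear response in $c$ that the ranking is reversed for spike counts over long windows \cite{barreiro}. Abouzeid and Ermentrout \cite{AE} then used the stationary density of the phase difference \cite{marella,nakao} to treat every $c$ in the limit of weak noise. Over long windows they obtained
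\begin{align}
1-c_{out,I}&=\sqrt{(1-c)(3-c)/3},\nonumber\\
1-c_{out,II}&=\sqrt{1-c^2}.
\label{eq:AE}
\end{align}

These two curves differ greatly at small $c$, but they have the same singularity at $c=1$. A loss of one percent in input correlation costs about eight percent of the output correlation for type I and fourteen percent for type II. It is natural to ask whether this square root belongs to spiking itself, to weak noise, or to the phase reduction. We will show that, for a broad class of smooth models, it holds at any noise amplitude in one dimension and fails in all higher dimensions, and we will find the laws that replace it.

Strong input correlations have been studied for particular threshold and integrate-and-fire models \cite{tchum,schultze,deniz}, and the phase slips caused by a small independent noise were described in \cite{teramae}. In higher dimensions, the sign of the Lyapunov exponent is the usual criterion for reliability under identical input \cite{lin}. The closest rigorous results are those of Baxendale and Stroock \cite{BS,bax}, who showed that the moment Lyapunov function governs the separation of two trajectories when $c=1$. Pikovsky argued heuristically that a small independent noise produces a power-law distribution of separations \cite{pikovsky}, as it does for linear random recursions \cite{kesten,goldie}. We use ideas from all of these. The additional difficulty here is that the stationary pair with $c<1$ is a singular perturbation of the pair with $c=1$, and its spike count correlation is decided by rare separations that are too large for linearization.

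In Section \ref{sec:model} we describe the models and state the theorem. In Section \ref{sec:windows} we reduce long and short windows to a common problem, and in Section \ref{sec:near} we study identical input and explain why dimension one is special. Section \ref{sec:reliable} derives the power law, and Section \ref{sec:chaotic} treats zero and positive Lyapunov exponents. In Section \ref{sec:examples} we check the assumptions for the oscillators of \cite{AE}, for the same oscillators with adaptation, and for a solvable model that displays all three laws.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Noisy oscillators without phase reduction}
\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A cell or circuit with $k\ge1$ phases and $l\ge0$ gating variables has state space $M=\mathbb T^k\times[0,1]^l$, of dimension $n=k+l$. It obeys the Stratonovich equation
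\begin{equation}
dX=F_0(X)\,dt+\sum_{j\ge1}F_j(X)\circ dW_j,
\label{eq:sde}
\end{equation}
with finitely many independent Brownian inputs $W_j$, possibly only one. The fields are smooth and compactly supported on $\mathbb T^k\times\mathbb R^l$. A \emph{control} is a piecewise continuous function substituted for $\dot W$, and we suppose that no control takes a state out of $M$.

The first coordinate $\theta$, lifted to the real line, is the phase of the recorded cell. Its spike count is the net number of passages through multiples of $2\pi$,
\begin{equation*}
N(T)=\lfloor\theta(T)/2\pi\rfloor-\lfloor\theta(0)/2\pi\rfloor .
\end{equation*}
A second copy $Y$ obeys Eq.(\ref{eq:sde}) with $W$ replaced by
\begin{equation*}
cW+\eps B,\qquad \eps=\sqrt{1-c^2},\quad 0\le c<1,
\end{equation*}
where $B$ is an independent copy of $W$. We write $c_{out}(T)$ for the correlation coefficient of the two spike counts in the stationary state, and $c_{out}(\infty)$ for its limit as $T\to\infty$.

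Let $\varphi_t$ be the random flow of Eq.(\ref{eq:sde}) and $\Pi_t=D\varphi_t(x)$. A perturbation $u$ of the state $x$ evolves into $u_t=\Pi_tu$. The process $(X_t,u_t)$ lives on $\mathcal T=M\times(\mathbb R^n\setminus\{0\})$ and is driven by the fields $\hat F_j=(F_j,DF_j\,u)$. We make three assumptions.
\begin{itemize}
\item[(A1)] The fields $\hat F_j$, $j\ge1$, and their iterated Lie brackets with $\hat F_0,\hat F_1,\dots$ span $\mathbb R^{2n}$ at every point of $\mathcal T$.
\item[(A2)] Given a point and a nonempty open set in $\mathcal T$, for every sufficiently large $t$ some control steers the point into the set at time $t$, up to the sign of $u$.
\item[(A3)] Any two states can be brought arbitrarily close together by a common control.
\end{itemize}
The first two say that the input acts on the whole state and on its perturbations. The third excludes permanent clustering. Define the Lyapunov exponent and the moment Lyapunov function by
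\begin{align*}
\lambda&=\lim_{t\to\infty}\frac1t\,\E\log|u_t|,\\
\Lambda(p)&=\lim_{t\to\infty}\frac1t\log\sup_{x,\,|u|=1}\E|u_t|^p .
\end{align*}
Below, $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between two positive constants.

\medskip\noindent\textbf{Theorem.}
\textit{Assume (A1)--(A3). Let $T=\infty$, or let $n\ge2$ and $0<T<\infty$. The following hold as $c\to1$.}
\begin{itemize}
\item[(i)] \textit{If $\lambda<0$, then $\Lambda$ has a unique positive zero $\gamma$, and for a constant $0<K_T<\infty$,}
\begin{equation}
1-c_{out}(T)\sim K_T\,(1-c)^{\gamma/2}.
\label{eq:main}
\end{equation}
\item[(ii)] \textit{If $\lambda=0$, then $1-c_{out}(T)\asymp1/|\log(1-c)|$.}
\item[(iii)] \textit{If $\lambda>0$, then $c_{out}(T)$ has a limit less than one.}
\end{itemize}
\textit{Moreover, if $n=1$ then $\lambda<0$ and $\gamma=1$, whereas if $n\ge2$ and $\lambda<0$ then $\gamma<1$.}
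\medskip

The proof occupies Sections \ref{sec:windows}--\ref{sec:chaotic}. Throughout, $a$ and $C$ denote positive constants, and $\Xi\ge1$ denotes a random variable with all moments bounded. They may change from line to line and may depend on fixed times, but the bounds never depend on $c$ or on initial states. The letter $m$ is an integer time. We need four standard facts.

\step{Support.} If a control steers one of our processes into an open set at time $t$, then the noise does so with positive probability \cite{SV}.

\step{Flow estimates.} Let $r=r(x,y)$ be the flat distance on $M$, and let $u$ be a shortest vector from $x$ to $y$. Start $X$ at $x$ and $Y$ at $y$, and let $\bar Y_t=\varphi_t(y)$ be the second copy driven by $W$ itself. The flow consists of diffeomorphisms and depends smoothly on parameters, with moments of all orders for the derivatives and those of the inverse \cite{kunita}. For bounded $t$, Taylor's formula therefore gives
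\begin{gather}
r/\Xi\le r(X_t,\bar Y_t)\le\Xi r,\qquad r/\Xi\le|u_t|\le\Xi r,\nonumber\\
|Y_t-\bar Y_t|\le\Xi\eps,\label{eq:flow}\\
|Y_t-X_t-u_t-\eps G_t|\le\Xi(r+\eps)^2.\nonumber
\end{gather}
Differences are taken in lifted coordinates, and the last line applies to $\bar Y$ with $\eps=0$. Here
\begin{equation*}
G_t=\Pi_t\sum_{j\ge1}\int_0^t\Pi_s^{-1}F_j(X_s)\,dB_j(s).
\end{equation*}
Given $x$ and $W$, this is a centered Gaussian vector. Its covariance $\Sigma_t$ is the Malliavin matrix of $X_t$.

\step{Smoothing.} Under (A1), H\"ormander's theorem gives the following for $t>0$ \cite{hormander,KS}. The pair $(X_t,u_t)$ has a density, and its law is continuous in total variation as a function of the starting point. Expectations of measurable functions of at most power growth in $|u|^{\pm1}$ are smooth in the starting point. The density of $X_t$ is bounded uniformly in $x$, and $\Sigma_t$ is almost surely positive definite.

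\step{Ergodicity.} Suppose a Markov kernel on a compact space is continuous in total variation, and from each point charges each nonempty open set at all large times. Then it converges exponentially and uniformly to a unique invariant law, which has full support. Indeed, the $m$-step laws from any two points eventually overlap, and compactness makes the overlap uniform, which is Doeblin's condition.

The last fact applies to $X$. It applies to the direction $\omega_t=(X_t,[u_t])$ in $\mathcal P=M\times\mathbb{RP}^{n-1}$, so the limit defining $\lambda$ exists uniformly over $x$ and unit $u$. It also applies to $(X,Y)$, because for $c<1$ the two copies can be controlled separately and inherit H\"ormander's condition. We write $\avg{\cdot}$ for the average under the stationary law of $(X,Y)$, which has a density.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Long and short time scales}
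\label{sec:windows}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Phi$ map $M$ into a Hilbert space. We call $f(x,y)=\|\Phi(x)-\Phi(y)\|^2$ a \emph{mismatch of order $q$} if
\begin{equation*}
|g(x)-g(y)|^2\le f(x,y)\le Cr^q
\end{equation*}
for some smooth nonconstant function $g$. Our first goal is to find, for each window, a mismatch independent of $c$ such that
\begin{equation}
\left|\sqrt{1-c_{out}(T)}-\sqrt{\avg f}\right|\le C\eps^{q/2}.
\label{eq:reduce}
\end{equation}
We will have $q=2$ for $T=\infty$, and any $q<1$ for finite $T$.

\step{Long windows.} Let $\Omega(x)$ be the It\^o drift of $\theta$ and $\bar\Omega$ its stationary mean. Set
\begin{equation*}
\Theta(x)=\theta+\int_0^\infty\big(\E_x\Omega(X_t)-\bar\Omega\big)dt .
\end{equation*}
This is the mean-return-time phase of \cite{SP,CLT}. It is smooth, it differs from $\theta$ by a bounded function on $M$, and $\Theta(X_t)-\bar\Omega t$ is a martingale. It\^o's formula gives
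\begin{equation}
d\Theta(X)=\bar\Omega\,dt+Z(X)\cdot dW,\quad Z_j=\nabla\Theta\cdot F_j .
\label{eq:Theta}
\end{equation}
Thus $Z$ plays the part of the PRC at finite noise.

The function $Z$ is not constant. Otherwise $\Theta(\varphi_tx)-\Theta(x)$ would not depend on $x$, so $\nabla\Theta(X_t)\cdot u_t=\nabla\Theta(x)\cdot u$ almost surely. Since $\Theta$ winds once around the circle, we can make the right side nonzero, and then $(X_t,u_t)$ is confined to a null set. This contradicts the existence of a density.

By Eq.(\ref{eq:Theta}), $2\pi N(T)-\bar\Omega T$ differs from $\int_0^TZ\cdot dW$ by a bounded amount. The It\^o isometry then yields
\begin{equation*}
c_{out}(\infty)=c\,\frac{\avg{Z(x)\cdot Z(y)}}{\avg{|Z(x)|^2}},
\end{equation*}
an exact counterpart of the weak-noise formula in \cite{AE}. The denominator is positive and does not depend on $c$. Hence $1-c_{out}(\infty)=1-c+c\avg f$, where $f=|Z(x)-Z(y)|^2/(2\avg{|Z(x)|^2})$. This proves Eq.(\ref{eq:reduce}) with $q=2$.

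\step{Finite windows.} Let $\Phi(x)\in L^2$ be the spike count during $[t_0,t_0+T]$ of the trajectory $\varphi_t(x)$, and let $g(x)=\E\Phi(x)$, which is smooth for $t_0>0$. The function $\E_xN(T)$ is continuous except for a unit jump across $\theta=0$, and $g$ converges to it at its continuity points as $t_0\to0$. We can therefore fix $t_0>0$ so that $g$ is nonconstant. In particular, the stationary variance of $N(T)$ is positive.

Suppose the phases of two trajectories differ by at most $\Xi\delta$ at both ends of the window. Their counts agree unless the first phase lies within $\Xi\delta$ of $2\pi\mathbb Z$ at one end. Because its density is bounded, this event has probability at most $C\delta^{q'}+\Prob[\Xi>\delta^{q'-1}]\le C\delta^{q'}$ for any $q'<1$. By H\"older's inequality, the mean squared difference of the counts is at most $C\delta^q$ for any $q<1$.

With $\delta=r$, this shows that $\Phi$ defines a mismatch of order $q$. With $\delta=\eps$, it shows that replacing $Y$ by $\bar Y$ changes the second count by $O(\eps^{q/2})$ in $L^2$. Since $1-c_{out}(T)=\E(N_1-N_2)^2/(2\,\mathrm{Var}\,N)$, normalizing $\Phi$ gives Eq.(\ref{eq:reduce}).

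\step{Dependence on $c$.} If both copies start from one fixed state at time $-t$, Mehler's formula expresses the covariance of their counts as a power series in $c$. Its $i$th coefficient is the variance of the $i$th term in the Wiener expansion of the count. Pointwise limits on $[0,1)$ preserve power series with nonnegative coefficients of bounded sum. Letting $t\to\infty$, and then $T\to\infty$ if desired, we obtain
\begin{equation}
c_{out}(T)=\sum_{i\ge1}a_ic^i,\qquad a_i\ge0,\quad\sum_ia_i\le1 .
\label{eq:series}
\end{equation}
In particular, $c_{out}(T)$ has a limit as $c\to1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nearby trajectories under identical input}
\label{sec:near}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The constructions in this section follow the approach of \cite{BS}. The limit $\Lambda(p)$ exists by submultiplicativity. It is finite and convex, with $\Lambda(0)=0$ and $\Lambda(p)\ge p\lambda$. If $\lambda<0$, then $\sup\E\log|u_m|<0$ over unit $u$ for some $m$, and so $\Lambda(p)<0$ for small $p>0$.

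The operator $\psi\mapsto\E[|u_1|^p\psi(\omega_1)]$, with $|u|=1$, is positive and compact on $C(\mathcal P)$, and its spectral radius is $e^{\Lambda(p)}$. By the Krein--Rutman theorem this radius is an eigenvalue with a nonnegative eigenfunction, which (A2) makes strictly positive. Conjugating by the eigenfunction and dividing by the eigenvalue gives a Markov kernel on $\mathcal P$, the \emph{tilted kernel}, to which the ergodicity fact applies. Consequently
\begin{equation}
V_p(x,u)=\lim_{m\to\infty}e^{-m\Lambda(p)}\E|u_m|^p
\label{eq:Vp}
\end{equation}
exists uniformly for $|u|=1$ and is positive. It satisfies $\E V_p(X_1,u_1)=e^{\Lambda(p)}V_p(x,u)$, and hence is smooth.

\step{The role of dimension.} Differentiating $\E\Theta(\varphi_tx)=\Theta(x)+\bar\Omega t$ gives
\begin{equation}
\E[\nabla\Theta(X_t)\cdot u_t]=\nabla\Theta(x)\cdot u .
\label{eq:conserved}
\end{equation}
Since $\nabla\Theta\not\equiv0$, it follows that $\Lambda(1)\ge0$. Suppose that $\Lambda(1)=0$. By Eq.(\ref{eq:conserved}), the continuous function $|\nabla\Theta\cdot u|/V_1$ on $\mathcal P$ is subharmonic for the tilted kernel. By the maximum principle and (A2), it is a positive constant. The linear form $u\mapsto\nabla\Theta(x)\cdot u$ then has no kernel, which forces $n=1$. Thus $\Lambda(1)>0$ when $n\ge2$. If also $\lambda<0$, convexity gives a unique positive zero $\gamma$, and $\gamma<1$.

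If $n=1$, then $\int_0^{2\pi}|\Pi_m(x)|\,dx=2\pi$, so Eq.(\ref{eq:Vp}) gives $\Lambda(1)=0$. The ratio $V_1(X_1,u_1)/V_1(x,u)$ has mean one and is not constant. Its mean logarithm is therefore negative, uniformly on the compact space $\mathcal P$. Hence $\lambda<0$ and $\gamma=1$. This proves the last sentence of the theorem.

\step{An adapted distance.} Define
\begin{equation*}
w(x,u)=\begin{cases}V_\gamma(x,u)^{1/\gamma},&\lambda<0,\\[2pt]
\exp\lim\limits_{m\to\infty}(\E\log|u_m|-m\lambda),&\lambda\ge0,\end{cases}
\end{equation*}
and $w(x,0)=0$. The second limit exists by exponential ergodicity on $\mathcal P$. The function $w$ is smooth and positive on $\mathcal T$, and it is even and homogeneous of degree one in $u$. The growth factor $R=w(X_1,u_1)/w(x,u)$ has a law that depends only on $\omega$ and is not a point mass. If $\lambda<0$, then $\E R^\gamma=1$, and strict convexity and compactness give
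\begin{align}
\sup_\omega\E R^p&<1\quad(0<p<\gamma),\nonumber\\
\inf_\omega\E R^p&>1\quad(p>\gamma).
\label{eq:jensen}
\end{align}
If $\lambda\ge0$, then $\E\log R=\lambda$. In this case $\inf\E R^p>1$ for all $p>0$, and $\inf\mathrm{Var}\log R>0$.

Let $\kappa=\min_{|u|=1}w$ and $\varrho(x,y)=\min\{w(x,u),\kappa\}$, where $u$ is a shortest vector from $x$ to $y$. Then $\varrho$ is Lipschitz, $\varrho\asymp r$, and $\varrho=w$ near the diagonal. Eq.(\ref{eq:flow}) implies
\begin{equation}
|\varrho(X_1,Y_1)-R\,\varrho(x,y)|\le\Xi(r^2+\eps).
\label{eq:rho}
\end{equation}
When $\Xi(r+\eps)$ is small this follows from the Lipschitz property of $w$, and otherwise it follows by enlarging $\Xi$.

Write $P_t\psi(x,y)=\E\psi(X_t,\bar Y_t)$ for the evolution under identical input. Taking $\eps=0$ and using the lower bounds in Eq.(\ref{eq:flow}), we obtain
\begin{align}
P_1\varrho^p&=\varrho^p\,\E R^p+O(r^{p+1}),\nonumber\\
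P_1\log\varrho&=\log\varrho+\E\log R+O(r).
\label{eq:drift}
\end{align}
Two lemmas carry this local information to all pairs of states.

\medskip\noindent\textbf{Lemma 1.}
\textit{Let $\Psi$ be continuous and strictly increasing on $(0,\kappa]$, with $|\Psi(\varrho)|\le C(1+|\log\varrho|)$. Suppose that $P_1\Psi(\varrho)\le\Psi(\varrho)-a\varrho^p$ for $0<\varrho<\varrho_0$, where $p>0$ and $\varrho_0\le\kappa$. Then for some $m$ the function $h=\Psi(\min\{\varrho,\varrho_0\})$ satisfies $P_mh\le h-ar^p$ for all $x\ne y$.}

\smallskip\noindent\textit{Proof.}
We have $P_1h\le h-a\varrho^p$ where $\varrho<\varrho_0$. Elsewhere $h$ is at its maximum, so $P_1h\le h$. Thus $P_mh$ decreases with $m$. At each point of the compact set $\{\varrho\ge\varrho_0\}$, (A3) gives an $m$ for which $P_mh<\Psi(\varrho_0)$. By continuity and compactness, one $m$ and one gap serve for the whole set. \hfill$\square$

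\medskip\noindent\textbf{Lemma 2.}
\textit{Let $f$ be a mismatch of order $q$. For each $\delta>0$ there is a $t$ such that $\int_0^tP_sf\,ds\ge a$ on $\{r\ge\delta\}$. Moreover, for bounded $s$,}
\begin{equation}
\big|\avg{P_sf}^{1/2}-\avg f^{1/2}\big|\le C\eps^{q/2}.
\label{eq:shift}
\end{equation}

\smallskip\noindent\textit{Proof.}
Since $g$ is nonconstant, (A2) and compactness give a $t$ with $\int_0^t\E|\nabla g(X_s)\cdot u_s|^2ds\ge a|u|^2$. By Eq.(\ref{eq:flow}), $(\int_0^tP_sf\,ds)^{1/2}\ge ar-Cr^2$, which is positive for small $r>0$. By (A3) and the injectivity of the flow, every pair of distinct states reaches this region with positive probability. The first claim follows by enlarging $t$ and using compactness. For the second, stationarity gives $\avg f=\E f(X_s,Y_s)$, and replacing $Y_s$ by $\bar Y_s$ changes $\sqrt f$ by at most $\Xi\eps^{q/2}$. \hfill$\square$

\step{Accumulated independent noise.} Extend the stationary process $X$ and its input to negative times. The resulting process is ergodic. Let $\Pi_{s,0}$ be the linearized flow from time $s$ to time $0$, and put
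\begin{equation}
S_m=\sum_{j\ge1}\int_{-m}^0\Pi_{s,0}F_j(X_s)F_j(X_s)^{\top}\Pi_{s,0}^{\top}\,ds .
\label{eq:S}
\end{equation}
These matrices increase with $m$, and $(X_0,S_m)$ has the same law as $(X_m,\Sigma_m)$. We will see that they converge when $\lambda<0$ and diverge otherwise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Correlation transfer in reliable oscillators}
\label{sec:reliable}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\lambda<0$. In every case covered by the theorem, Section \ref{sec:windows} provides a mismatch $f$ of order $q>\gamma$. This is why finite windows require $n\ge2$. By Eq.(\ref{eq:reduce}), it suffices to show that $\eps^{-\gamma}\avg f$ has a finite positive limit. The main object is the total mismatch that two cells accumulate under identical input,
\begin{equation*}
H(x,y)=\int_0^\infty P_tf(x,y)\,dt .
\end{equation*}

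\step{Typical separations.} Let $0<p<\gamma$. By Eqs.(\ref{eq:jensen}) and (\ref{eq:drift}), Lemma 1 applies to $\Psi=\varrho^p$. It gives a function $h\asymp r^p$ with $P_mh\le(1-a)h$, so $P_tr^p\to0$ as $t\to\infty$. Since $h$ is H\"older continuous of order $p$, stationarity and Eq.(\ref{eq:flow}) give $\avg h\le(1-a)\avg h+C\eps^p$. Therefore
\begin{equation}
\avg{r^p}\le C\eps^p,\qquad0<p<\gamma .
\label{eq:moments}
\end{equation}

\step{The size of $H$.} Now take $\gamma<p<\min\{q,\gamma+1\}$. Lemma 1 applies to $\Psi=\varrho^\gamma-b\varrho^p$, where $b>0$ is small enough that $\Psi$ is increasing. Summing its conclusion gives $\sum_{i\ge0}P_{im}r^p\le Cr^\gamma$. Since $P_tf\le Cr^p$ for $t\le m$, we obtain $H\le Cr^\gamma$.

For the reverse bound, Eq.(\ref{eq:drift}) shows that $\varrho^\gamma+\varrho^p$, evaluated along $(X_m,\bar Y_m)$, is a bounded submartingale until the first time that $r$ exceeds some fixed $\delta$. Without stopping, its mean tends to zero. By optional stopping, the probability that $r$ ever exceeds $\delta$ is at least $ar^\gamma$. From that time on, the expected accumulated mismatch is bounded below by Lemma 2. Hence
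\begin{equation}
ar^\gamma\le H\le Cr^\gamma .
\label{eq:Hsize}
\end{equation}
Also, $\sqrt H$ is the $L^2$ distance between the processes $\Phi(\varphi_tx)$ and $\Phi(\varphi_ty)$. The triangle inequality gives, with $\delta=r(y,y')$,
\begin{equation}
|H(x,y)-H(x,y')|\le C\big(\delta^\gamma+\delta^{\gamma/2}r(x,y)^{\gamma/2}\big).
\label{eq:holder}
\end{equation}

\step{The limit of $H$ at the diagonal.} We claim that there is a constant $A>0$ such that
\begin{equation}
H(x,y)/w(x,u)^\gamma\to A\quad\text{uniformly as }r\to0 .
\label{eq:Hlimit}
\end{equation}
We first transfer $H$ to $\mathcal T$. Let $H_0(x,u)=H(x,y)$, where $y$ is the point of $M$ nearest to $x+u$, and let $H_1(x,u)=\E H_0(X_1,u_1)$. Both functions are at most $C\min\{1,|u|^\gamma\}$. Since $H-P_1H=O(r^q)$, Eqs.(\ref{eq:flow}) and (\ref{eq:holder}) show that
\begin{equation}
|H_0-H_1|\le C|u|^{\gamma+\eta}\quad\text{if }x+u\in M,
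\label{eq:H01}
\end{equation}
where $\eta=\min\{q-\gamma,\gamma/2,1/4\}$. The event $X_1+u_1\notin M$ has probability $O(|u|^{1/2})$, because $X_1$ has a bounded density. Averaging $H_0-H_1$ over $(X_1,u_1)$, and using the Cauchy--Schwarz inequality on this event, we get
\begin{equation*}
|H_1-\E H_1(X_1,u_1)|\le C|u|^{\gamma+\eta}\quad\text{on all of }\mathcal T .
\end{equation*}

Regard $J=H_1/w^\gamma$ as a function of $\omega\in\mathcal P$ and $s=\log w$, and introduce the Markov kernel
\begin{equation*}
Q\psi(\omega,s)=\E[R^\gamma\psi(\omega_1,s+\log R)].
\end{equation*}
Then $0\le J\le C\min\{1,e^{-\gamma s}\}$, and
\begin{equation}
J=QJ+\mathcal E,\qquad|\mathcal E|\le C\min\{e^{\eta s},e^{-\gamma s}\}.
\label{eq:renewal}
\end{equation}
The function $J=Q(H_0/w^\gamma)$ is uniformly continuous, since $Q$ is continuous in total variation and commutes with shifts of $s$.

We solve this renewal equation by the classical compactness argument \cite{feller}. Let $A$ be the upper limit of $J$ as $s\to-\infty$, approached along points $(\omega^{(i)},s_i)$. Along a subsequence, $J(\cdot,s_i+\cdot)$ converges locally uniformly to a function $J^*=QJ^*$ that attains its maximum $A$. By the maximum principle and (A2), $J^*\equiv A$.

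Let $\nu$ be the invariant law of the tilted kernel with $p=\gamma$. Integrating Eq.(\ref{eq:renewal}) against $\nu$ and over $s>s_i$ gives
\begin{equation*}
\int_{s_i}^\infty\!\!\!\int\mathcal E\,d\nu\,ds=\int\E\Big[R^\gamma\!\int_{s_i}^{s_i+\log R}\!\!J(\omega_1,s)\,ds\Big]d\nu .
\end{equation*}
By dominated convergence,
\begin{equation*}
\int_{-\infty}^\infty\!\int\mathcal E\,d\nu\,ds=A\int\E[R^\gamma\log R]\,d\nu .
\end{equation*}
The last integral is positive by Jensen's inequality, since $R^\gamma$ is nonconstant with mean one. The same argument shows that the lower limit of $J$ satisfies the same equation, so the two limits agree. Eq.(\ref{eq:H01}) now gives Eq.(\ref{eq:Hlimit}), and Eq.(\ref{eq:Hsize}) gives $A>0$.

\step{The rescaled separation.} Start $(X,Y)$ in its stationary law, and let $u$ be the initial separation. By Eq.(\ref{eq:moments}), the family $(X_0,u/\eps)$ is tight. Let $(X_0,U)$ be any limit in law as $\eps\to0$, taken independent of the future noise. By Eq.(\ref{eq:flow}), it has the same law as $(X_m,\Pi_mU+G_m)$ for every $m$.

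Since $\Lambda(p)<0$ for small $p$, we have $\Pi_mU\to0$ in probability. Thus $(X_m,G_m)$ converges in law to $(X_0,U)$. This forces the increasing matrices in Eq.(\ref{eq:S}) to have an almost surely finite limit $S$. It also identifies the limit law uniquely: we may take $U$ to be centered Gaussian with covariance $S$, conditionally on the past of $X$ and $W$.

\step{The constant.} We now use a device from Goldie's implicit renewal theory \cite{goldie}. By the definition of $H$ and stationarity,
\begin{align}
\int_0^1\avg{P_tf}\,dt&=\avg{H-P_1H}\nonumber\\
&=\E\big[H(X_1,Y_1)-H(X_1,\bar Y_1)\big].
\label{eq:goldie}
\end{align}
The rare large separations nearly cancel in this difference. Indeed, by Eq.(\ref{eq:holder}), the quantity in brackets divided by $\eps^\gamma$ is bounded in absolute value by
\begin{equation*}
\Xi\big[1+(r(X_1,Y_1)/\eps)^{\gamma/2}\big],
\end{equation*}
which is uniformly integrable by Eq.(\ref{eq:moments}) with $p=3\gamma/4$. Using Eq.(\ref{eq:Hlimit}) on the right of Eq.(\ref{eq:goldie}) and Eq.(\ref{eq:shift}) on the left, we conclude that $\eps^{-\gamma}\avg f\to AK_*$, where
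\begin{equation}
K_*=\E\big[V_\gamma(X_1,\Pi_1U+G_1)-V_\gamma(X_1,\Pi_1U)\big].
\label{eq:Kstar}
\end{equation}

It remains to show that $K_*>0$. Jensen's inequality is not available, because $V_\gamma$ is not convex when $\gamma<1$. Instead, let $\mathcal V_x(\Sigma)$ be the mean of $V_\gamma(x,\cdot)$ under the centered Gaussian law with covariance $\Sigma$. This function is homogeneous of degree $\gamma/2$ in $\Sigma$. It is also nondecreasing in $\Sigma$. To see this, note that $|v|^\gamma$ is a constant times the average of $|e\cdot v|^\gamma$ over unit vectors $e$. By Eq.(\ref{eq:Vp}), $V_\gamma(x,\cdot)$ is then a limit, uniform on the unit sphere, of positive mixtures of functions $|e\cdot u|^\gamma$. Each of these has Gaussian mean proportional to $(e^\top\Sigma e)^{\gamma/2}$.

Condition on $X$ and $W$ up to time one. The two vectors in Eq.(\ref{eq:Kstar}) are then Gaussian, with covariances $S'+\Sigma_1$ and $S'=\Pi_1S\Pi_1^\top$. Both $S'$ and $\Sigma_1$ are positive definite, so $S'+\Sigma_1\ge(1+\delta)S'$ for some random $\delta>0$. Therefore
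\begin{equation*}
\mathcal V_{X_1}(S'+\Sigma_1)\ge(1+\delta)^{\gamma/2}\mathcal V_{X_1}(S')>\mathcal V_{X_1}(S'),
\end{equation*}
and $K_*>0$. Since $\eps^2\sim2(1-c)$, part (i) follows with $K_T=2^{\gamma/2}AK_*$. Only the factor $A$ depends on the window.

This result also determines how fast the Wiener expansion of the spike count converges. By Eq.(\ref{eq:series}), $(1-c_{out})/(1-c)$ has the decreasing coefficients $1-a_1-\dots-a_i$. Karamata's theorem \cite{feller} says that a power series with nonnegative monotone coefficients that behaves like $K(1-c)^{-b}$, $b>0$, has $i$th coefficient asymptotic to $Ki^{b-1}/\Gamma(b)$. So the fraction of the count variance missed by the first $i$ Wiener kernels is
\begin{equation}
1-a_1-\dots-a_i\sim\frac{K_T}{\Gamma(1-\gamma/2)}\,i^{-\gamma/2}.
\label{eq:wiener}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Marginal and chaotic oscillators}
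\label{sec:chaotic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let $\lambda\ge0$, and take $f$ from Section \ref{sec:windows} with $q\ge1/2$. By Eqs.(\ref{eq:reduce}) and (\ref{eq:series}), we must show that $\avg f\asymp1/|\log\eps|$ when $\lambda=0$, and that $\avg f$ stays away from zero when $\lambda>0$.

For the lower bounds it is enough to estimate $\avg r$. Since $\inf\E R>1$, averaging Eq.(\ref{eq:rho}) gives $\avg r\le C\avg{r^2}+C\eps$. For small fixed $\delta$, the contribution of $r<\delta$ to the right side can be absorbed on the left. The probability of $r\ge\delta$ is at most $C(\avg f+\eps^q)$ by Lemma 2. Hence
\begin{equation}
\avg r\le C\big(\avg f+\eps^{1/2}\big).
\label{eq:rf}
\end{equation}

\step{Escape from the scale $\eps$.} We first show that $\|S_m\|\to\infty$ almost surely. Boundedness of $S_m$ is a shift-invariant event, so it has probability zero or one. Suppose it has probability one. Then
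\begin{equation*}
S_{m+1}-S_m=\Pi_{-m,0}\,\Sigma^{(m)}\,\Pi_{-m,0}^\top\to0,
\end{equation*}
where each $\Sigma^{(m)}$ is positive definite with the stationary law of $\Sigma_1$. It follows that $\Pi_m\to0$ in probability.

On the other hand, $L_m=\log[w(X_m,u_m)/w(X_0,u)]-m\lambda$ is a centered martingale. It satisfies $\E L_m^2\ge am$ and, by Burkholder's inequality, $\E L_m^4\le Cm^2$. H\"older's inequality gives $\E\max\{L_m,0\}=\E|L_m|/2\ge a\sqrt m$, and hence $\Prob[L_m\ge0]\ge a$. Since $\lambda\ge0$, this contradicts $\Pi_m\to0$.

Now fix $b\ge1$ and $m$, and start the pair in its stationary law. If $r(X_m,Y_m)\le b\eps$, then Eq.(\ref{eq:flow}) shows that the initial distance was at most $\Xi b\eps$. Outside an event whose probability vanishes with $\eps$, it then gives $|u_m/\eps+G_m|\le2b$. Conditioning on $W$ and the initial states, and using the Gaussian law of $G_m$, we find
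\begin{equation*}
\limsup_{\eps\to0}\Prob[r\le b\eps]\le\E\min\{1,Cb\|S_m\|^{-1/2}\}.
\end{equation*}
The right side vanishes as $m\to\infty$. Thus $\ell=\log(1+\varrho/\eps)$ tends to infinity in probability, and
\begin{equation}
\avg{(1+\ell)e^{-\ell}}\to0 .
\label{eq:escape}
\end{equation}

\step{Lower bounds.} Write $\ell_1=\ell(X_1,Y_1)$. By Eq.(\ref{eq:flow}), both $|\ell_1-\ell|$ and $|\log R|$ are at most $\log\Xi$. Moreover,
\begin{equation}
|\ell_1-\ell-\log R|\le\Xi\,(r+e^{-\ell}).
\label{eq:log}
\end{equation}
For $r\le\eps$ this holds because $e^{-\ell}\ge a$. For $r>\eps$ it follows from Eq.(\ref{eq:rho}), since the arguments of the logarithms are at least $r/\Xi$ and $\eps/r\le Ce^{-\ell}$.

Stationarity gives $\E(\ell_1-\ell)=0$. By Eqs.(\ref{eq:escape}) and (\ref{eq:log}), it follows that $\lambda\le C\avg r+o(1)$. Together with Eq.(\ref{eq:rf}), this proves part (iii).

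If $\lambda=0$, we use the stationarity of $\ell^2$ instead:
\begin{equation}
\E(\ell_1-\ell)^2=-2\,\E[\ell\,(\ell_1-\ell)].
\label{eq:square}
\end{equation}
The left side is at least $a-C\avg r-o(1)$, because the variance of $\log R$ is bounded below. Since $\E\log R=0$ for each initial pair and $\ell\le C|\log\eps|$, the right side is at most $C|\log\eps|\avg r+o(1)$. So $\avg r\ge a/|\log\eps|$, and Eq.(\ref{eq:rf}) gives the lower bound in part (ii).

\step{The upper bound for $\lambda=0$.} By Eq.(\ref{eq:drift}) and $\inf\E R^{1/2}>1$, Lemma 1 applies to $\Psi=\log\varrho-b\varrho^{1/2}$ with small $b>0$. It gives $P_mh\le h-ar^{1/2}$, where $e^h$ is Lipschitz and $e^h\asymp r$. Put $\tilde\ell=\log(1+e^h/\eps)$ and $\tilde\ell_m=\tilde\ell(X_m,Y_m)$. The two cases used for Eq.(\ref{eq:log}) show that $\tilde\ell_m-\tilde\ell$ differs from $h(X_m,\bar Y_m)-h$ by at most $\Xi e^{-\tilde\ell}$. For each initial pair we therefore have
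\begin{equation*}
\E(\tilde\ell_m-\tilde\ell)\le-ar^{1/2}+Ce^{-\tilde\ell},\quad\E(\tilde\ell_m-\tilde\ell)^2\le C .
\end{equation*}
The analogue of Eq.(\ref{eq:square}) now yields $\avg{\tilde\ell\,r^{1/2}}\le C$. For small $\eps$, we have $\tilde\ell\ge|\log\eps|/3$ wherever $r\ge\eps^{1/2}$. Hence
\begin{equation*}
\avg f\le C\avg{r^{1/2}}\le C\eps^{1/4}+C/|\log\eps| .
\end{equation*}
This completes the proof of the theorem. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Type I and type II neurons with adaptation}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider the PRCs of \cite{AE},
\begin{equation*}
\Delta(\theta)=\sin\alpha-\sin(\theta+\alpha),\qquad0\le\alpha\le\pi/2,
\end{equation*}
which run from type II at $\alpha=0$ to type I at $\alpha=\pi/2$. We add an adaptation current of strength $\beta$:
\begin{align}
d\theta&=\big(1-\beta z\Delta(\theta)\big)dt+\sigma\Delta(\theta)\circ dW,\nonumber\\
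\tau\,dz&=\big(z_\infty(\theta)-z\big)dt .
\label{eq:adapt}
\end{align}
Here $\sigma,\tau>0$ are arbitrary, and $z_\infty$ is any real analytic periodic function with range $[0,1]$, such as a pulse centered on the spike. Since $\Delta(0)=0$, the phase never crosses the spike backward. When $\beta=0$ we discard $z$.

\medskip\noindent\textbf{Corollary.}
\textit{The model in Eq.(\ref{eq:adapt}) satisfies (A1)--(A3). As $c\to1$, the ratio}
\begin{equation*}
\big(1-c_{out}(\infty)\big)/\sqrt{1-c}
\end{equation*}
\textit{has a finite positive limit if $\beta=0$, and tends to infinity for every $\beta\ne0$. For sufficiently small $\beta\ne0$, Eq.(\ref{eq:main}) holds for all $0<T\le\infty$ with an exponent $\gamma<1$, and $\gamma\to1$ as $\beta\to0$.}
\medskip

We give the verification for $\beta\ne0$. For $\beta=0$, delete the variables $z$ and $v$ from the argument. Along one trajectory we may use the total current $I=\sigma\dot W-\beta z$ as the control. Writing $(u,v)$ for the perturbation of $(\theta,z)$, we have
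\begin{gather*}
\dot\theta=1+\Delta I,\\
\dot u=\Delta'Iu-\beta\Delta v,\qquad\tau\dot v=z_\infty'u-v .
\end{gather*}

\step{Condition (A2).} A strong brief pulse moves $\theta$ anywhere between two consecutive zeros of $\Delta$, and in the limit it leaves $z$, $v$ and $u/\Delta$ unchanged. To cross a zero $\theta_0$ of order $i\in\{1,2\}$, pulse to $\theta_0-\delta$, drift with $I=0$ to $\theta_0+b\delta$, and pulse again. During the drift, $u$ is of order $\delta^i$ and changes by $O(\delta^{i+1})$. As $\delta\to0$, the whole maneuver multiplies $u$ by a positive factor proportional to $b^{-i}$ and fixes $z$ and $v$. Thus, in arbitrarily short time and with arbitrarily small error, we can place $\theta$ anywhere and multiply $u$ by any positive number.

The current $I=-1/\Delta$ holds $\theta$ fixed. Multiply $u$ by $b$, hold for time $t/b$, and divide $u$ by $b$. As $b\to\infty$ this produces the shear $v\mapsto v+tz_\infty'u/\tau$, with a coefficient of either sign because $z_\infty'$ takes both signs. Holding for time $tb$ and letting $b\to0$ produces the shear $u\mapsto u-t\beta\Delta v$.

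These maps carry any nonzero vector to any vector with $u\ne0$. The second shear makes $u$ nonzero, the first then sets $v$ freely, and the second can then give $u$ either sign. A rescaling and a last use of the first shear finish the task. To obtain (A2), we first hold $\theta$ at a point where $z_\infty$ is close to the desired $z$ for nearly all of the available time, and then apply these fast maneuvers.

\step{Condition (A1).} Where $\Delta\ne0$, use the coordinates $(\theta,z,\hat u,v)$ with $\hat u=u/\Delta$. The noise field is $\sigma\Delta\,\partial_\theta$, and the last three components of the drift are
\begin{equation*}
\frac{z_\infty-z}{\tau},\qquad-\frac{\Delta'}{\Delta}\hat u-\beta v,\qquad\frac{z_\infty'\Delta\,\hat u-v}{\tau}.
\end{equation*}
Modulo $\partial_\theta$, repeated brackets with the noise field span all the $\theta$-derivatives of this vector. By analyticity, they span $\mathbb R^3$ at points with $\hat u\ne0$, provided that $1$, $z_\infty$, $\Delta'/\Delta$ and $z_\infty'\Delta$ are linearly independent.

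In a linear relation among these functions, $\Delta'/\Delta$ cannot occur, since it alone is unbounded. Evaluating at the maximum and minimum of $z_\infty$ removes $1$ and $z_\infty$, and $z_\infty'\Delta\not\equiv0$. So (A1) holds wherever $\Delta\ne0$ and $u\ne0$. For analytic fields, the dimension of the span in (A1) is constant along the flow of the drift \cite{SJ}. That flow carries every point of $\mathcal T$ into the set just treated.

\step{Condition (A3).} Wait until neither phase is zero, and then apply a large constant negative input. Both phases enter and remain in a neighborhood of $\pi-2\alpha$, which shrinks as the input grows. The difference between the two adaptation variables then becomes correspondingly small.

\step{Weak adaptation.} Fix $0<p<1$, and consider $\beta=0$ with $z$ retained. The one-dimensional case gives $\E|u_t|^p\le Ce^{-at}$. Since $v$ is an exponential filter of $z_\infty'u$, for unit initial vectors we have
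\begin{equation*}
\E|v_m|^p\le C\sum_{i=0}^me^{-p(m-i)/\tau}e^{-ai}\to0 .
\end{equation*}
Hence $\sup\E|(u_m,v_m)|^p<1$ for some $m$. This inequality persists for small $\beta$, giving $\Lambda(p)<0$, and so $\lambda<0$ and $\gamma>p$. The corollary now follows from the theorem. \hfill$\square$

\step{A solvable model.} All three laws occur on $\mathbb T^2$, in a periodic version of the isotropic flows of \cite{lejan,BH}. Take a constant drift. For each wave vector $\mathbf k$ among $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$, let $\mathbf k^\perp$ be its rotation by a right angle, and use the noise fields
\begin{equation*}
\frac{\sigma_1\mathbf k}{2|\mathbf k|^2}\cos(\mathbf k\cdot x),\qquad\frac{\sigma_2\mathbf k^\perp}{2|\mathbf k|^2}\cos(\mathbf k\cdot x),
\end{equation*}
together with the same fields with sines, where $\sigma_1,\sigma_2>0$. The lifted noise fields span $\mathbb R^4$ everywhere, and the noise fields can move the difference of two distinct states in any direction. Thus (A1)--(A3) hold.

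The It\^o correction vanishes. Over the four directions, $\cos^4$ averages to $3/8$ and $\cos^2\sin^2$ to $1/8$, whatever the reference angle. So $du/|u|$ has variance $(3\sigma_1^2+\sigma_2^2)dt/8$ along $u$ and $(\sigma_1^2+3\sigma_2^2)dt/8$ across $u$. It\^o's formula gives
\begin{equation*}
\Lambda(p)=\frac p{16}\big[2(\sigma_2^2-\sigma_1^2)+p(3\sigma_1^2+\sigma_2^2)\big]
\end{equation*}
and $\lambda=(\sigma_2^2-\sigma_1^2)/8$. For $\sigma_2<\sigma_1$ we obtain, over every window,
\begin{equation*}
1-c_{out}(T)\sim K_T(1-c)^{(\sigma_1^2-\sigma_2^2)/(3\sigma_1^2+\sigma_2^2)} .
\end{equation*}
The exponent falls continuously to zero as $\sigma_2\to\sigma_1$. At $\sigma_2=\sigma_1$ the law is logarithmic, and for $\sigma_2>\sigma_1$ the output correlation stays away from one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

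For smooth models satisfying (A1)--(A3), we have shown that the linearized dynamics of a single cell determines the law by which spike count correlation is lost when two inputs are almost identical. In a reliable cell, the independent noise maintains a separation of order $\sqrt{1-c}$, and the shared noise amplifies a separation $r$ to order one with probability of order $r^\gamma$. These rare events control the count correlation over long windows, and over finite windows too when $n\ge2$.

The square root in Eq.(\ref{eq:AE}) has a geometric explanation. The spiking cycle cannot be contracted to a point, so a small phase shift is conserved on average, as Eq.(\ref{eq:conserved}) states. On a circle the shift keeps its sign, its mean size is also conserved, and $\gamma=1$. With a second variable an advance can turn into a delay. The mean size must then grow in order to conserve the signed mean, and $\gamma<1$. Within our class, phase oscillators therefore have the best possible exponent, and by Eq.(\ref{eq:wiener}) even they leave a fraction of order $i^{-1/2}$ of the long-window count variance beyond the first $i$ Wiener kernels.

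Several questions remain. We have not compared the prefactors $K_T$ of type I and type II cells at finite noise, nor estimated how close $c$ must be to one for the asymptotic law to appear. For weak adaptation $\gamma$ is near one, so the departure from the square root may be hard to observe. The marginal law is established only up to constants. Finite windows are excluded in one dimension, where the short-window formula of \cite{AE} carries an additional logarithm. Finally, models with a voltage reset or an unbounded voltage lie outside our assumptions, and it would be valuable to know which of the three laws they obey.

\end{document}
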